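\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\diam}{\operatorname{diam}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Estimating response statistics at the parametric rate in every dimension:\\ A path-space formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the prediction of the response of an ergodic It\^o diffusion to external forcing from one trajectory of the unforced system. Estimators based on the Fluctuation-Dissipation Theory first learn the invariant density or its score, and they inherit the curse of dimensionality of that task. We prove that the loss in the rate of convergence is not intrinsic. Our setting is a possibly non-reversible elliptic diffusion on the $d$-dimensional torus, with a known noise coefficient and an unknown $s$-H\"older drift. For every $d$ and every $s>0$, we estimate the linear response operator from a path of length $T$ at the rate $T^{-1/2}$, with the optimal asymptotic variance. The same holds for Green-Kubo integrals and, beyond the linear regime, for the transient and stationary responses to a forcing of any fixed amplitude. The construction uses iterated It\^o integrals to recover products of values of the drift from a single passage through a region, so that the path never needs to return there. The conclusion extends to time series whose step decreases at a polynomial rate that does not depend on $d$. For a fixed step, in contrast, we show that no estimator based on $N$ samples has a rate exponent larger than $4(s+1)/d$.
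\end{abstract}

\section{Introduction}

In many applications one wants to know how a system would react to a forcing that cannot be applied to it. Climate is the standard example \cite{Leith}, and transport coefficients in statistical mechanics are another. The Fluctuation-Dissipation Theory (FDT) writes the first-order response as a two-point statistic of the unperturbed dynamics; see \cite{HM} for a justification. Away from thermal equilibrium, this statistic involves the logarithmic derivative of the invariant density, which is usually unknown. Likelihood ratio formulas \cite{PSW} avoid the density, but they use the driving noise and hence the drift.

The usual remedy is to learn the missing function and insert it into the formula. This has been done with kernel density estimates \cite{CH}, generative score models \cite{GDBS}, and approximations of transfer operators \cite{FGP}. Our starting point is the work of Zhang, Harlim and Li \cite{ZHL}, who expand the density in orthogonal polynomials within a reproducing kernel Hilbert space. They prove the consistency of the resulting response operator as the order of the expansion grows, and they bound the sampling error of the density. They also observe that their method, like the alternatives they discuss, is subject to the curse of dimensionality. However, the density is only an intermediate object. The question left by their work is whether the response itself is hard to estimate in high dimension.

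Existing statistical theory suggests that it is. The FDT operator is an average derivative functional in the sense of \cite{NS}. For independent data, nonlinear functionals of this general kind typically admit the parametric rate only when the smoothness is at least $d/4$, even after bias corrections of arbitrary order \cite{BR,BM,RLTV}. For continuously observed diffusions, the nonparametric rate for an $s$-smooth drift is $T^{-s/(2s+d)}$ \cite{DR,NR}. The closest efficiency results that we know are those of Nickl and Ray \cite{NR}, for the drift and the invariant measure when $d\le3$, and of Giordano and Ray \cite{GR}, for nonlinear functionals of reversible diffusions whose drift has more than $d/2$ derivatives. Mou \cite{Mou} estimates value functions of the observed dynamics at the rate $T^{-1/2}$, up to an approximation error.

In this paper, we show that response statistics can be estimated efficiently in every dimension and for every positive H\"older exponent, without reversibility. The forcing does not even have to be small. We also prove that the curse of dimensionality is real when the trajectory is sampled at a fixed time step.

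The mechanism is as follows. The bias of a first-order estimator is a power series in the error of a preliminary estimate of the drift. The difficult part of this series involves products of the error at nearby points. With independent data, such products are learned from rare coincidences of sample points. A diffusion path supplies nearby points all the time, with an intensity given by the Green kernel $|x-y|^{2-d}$. The kernels of the series are built from gradients of Green kernels, of size $|x-y|^{1-d}$. The ratio that governs the variance is therefore $|x-y|^{2-2d}/|x-y|^{2-d}=|x-y|^{-d}$, which is integrable up to a logarithm in every dimension. The main obstacle is that nearby points of one path are strongly dependent, since the noise at the first point determines the position of the second. This changes the mean of the natural statistics at leading order, and most of our work goes into undoing that change.

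Several ingredients come from elsewhere. Estimating a Taylor expansion term by term around a preliminary estimate is the strategy of \cite{BR,BM,RLTV}. Short-time heat kernel bounds were used to improve the variance of additive functionals in \cite{DR}. That a single path can reveal the statistics of its environment is familiar from random walks in random environments \cite{AE}. We also use the $3G$ inequality of potential theory \cite{CFZ}, the supersolution proof of Hardy's inequality, and finite propagation speed \cite{CGT}. The lower bound combines moment matching \cite{LNS} with two-scale expansions \cite{BLP}.

\paragraph{Outline and Main Contributions}
The sections and their results are as follows.
\begin{itemize}
\item In Section~\ref{sec:prelim}, we define the response statistics and collect the standard estimates that we need.
\item In Section~\ref{sec:poly}, we construct almost unbiased estimators of polynomials of the drift from one short piece of the path (Proposition~\ref{prop:poly}). This is the main new tool.
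\item In Section~\ref{sec:est}, we exhibit a cancellation in the expansion of the response (Lemma~\ref{lem:expansion}) and prove the main result (Theorem~\ref{thm:main}).
\item In Section~\ref{sec:discrete}, we treat time series with a small step (Corollary~\ref{cor:hf}) and with a fixed step (Theorem~\ref{thm:lower}).
\item In Section~\ref{sec:summary}, we discuss the limitations of these results.
\end{itemize}
The longer proofs are given in the Appendices.

\section{Preliminary on response theory and Green kernels}\label{sec:prelim}

\subsection{Linear and full response}

On $\T^d=\mathbb{R}^d/\mathbb{Z}^d$, consider the unperturbed and perturbed systems
\[
dX_r=b(X_r)\,dr+\sigma(X_r)\,dW_r,\qquad
dX^\delta_r=\big[b(X^\delta_r)+\delta f(r)c(X^\delta_r)\big]dr+\sigma(X^\delta_r)\,dW_r .
\]
The invertible matrix $\sigma$, the vector field $c$, the time profile $f$ and a scalar observable $A$ are smooth and known. (If $\sigma$ is constant, then $\sigma\sigma^\top$ can be read off from the quadratic variation.) The drift is an unknown element of
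\[
\cB=\{b:\ \|b\|_{C^s}\le R\}.
\]
Except in Theorem~\ref{thm:lower}, we take $0<s<1$, which covers all smoother drifts as well. Both systems start from the invariant density $p_b$ of the unperturbed one, and $\PP_b$ denotes the law of $X$. We write $\theta(b)$ for any of the following statistics, with $t>0$ and $\delta\in\mathbb{R}$ fixed.
\begin{itemize}
\item[(R1)] The linear response operator $k_A(t)=\E_b[A(X_t)B(X_0)]$, where $B=-\dv(cp_b)/p_b$.
\item[(R2)] The full response $\E_b[A(X^\delta_t)]-\E_b[A(X_0)]$.
\item[(R3)] The Green-Kubo integral $\int_0^\infty k_A(r)\,dr$.
\item[(R4)] The stationary full response $\int A\,(p_{b+\delta c}-p_b)$.
\end{itemize}
The entries of the matrix-valued operator of \cite{ZHL} correspond to fields $c$ with one nonzero component. Integration by parts gives $k_A(t)=\int p_b\,c\cdot\nabla e^{tL_b}A$, where $L_b$ is the generator of $X$.

\subsection{Green kernels}

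We make two reductions. First, we assume $d\ge4$. In lower dimension, we append simulated independent Brownian coordinates, which does not change $\theta$.

Second, we give $\T^d$ the Riemannian metric $(\sigma\sigma^\top)^{-1}$. From now on, $\nabla$, $\dv$, $\Delta$, the distance $|x-y|$ and the normalized volume $dx$ refer to this metric. Vector fields are written in the orthonormal frame formed by the columns of $\sigma$. After translating $b$ and $\cB$ by a known smooth field, we have
\[
L_b=\tfrac12\Delta+b\cdot\nabla,\qquad dF(X_r)=L_bF(X_r)\,dr+\nabla F(X_r)\cdot dW_r,
\]
and the differential $dW_r+b(X_r)\,dr$ is observable. For $\sigma=I$, all symbols have their Euclidean meaning. The constants $C$, and those implicit in $\lesssim$ and $\asymp$, are uniform over $\cB$. They may depend on $d$, $s$, $R$, $\sigma$, the statistic $\theta$, and the truncation order $m$ introduced below.

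Put $\gamma_j(x,y)=|x-y|^{j-d}$, and let $\circ$ denote the composition of kernels. Since $d\ge4$,
\begin{equation}\label{eq:riesz}
\gamma_1\circ\gamma_1\lesssim\gamma_2,\qquad
\gamma_1\circ\gamma_2+\gamma_2\circ\gamma_1\lesssim\gamma_3,\qquad
1\lesssim\gamma_3\lesssim\gamma_2\lesssim\gamma_1 .
\end{equation}
Gradients of kernels always act on the first variable. We use the following classical facts, which hold uniformly over bounded sets of drifts in $C^s$.

\emph{Gaussian bounds} \cite{Friedman,MPZ}. On bounded time intervals, the transition density satisfies
\begin{equation}\label{eq:gauss}
p_b(r,x,y)\gtrsim r^{-d/2}e^{-C|x-y|^2/r},\qquad
p_b(r,x,y)+r^{1/2}|\nabla_x p_b(r,x,y)|\lesssim r^{-d/2}e^{-|x-y|^2/(Cr)},
\end{equation}
and the same is true for the perturbed system. By Doeblin's argument, $p_b\asymp1$, and both $p_b(r,x,y)-p_b(y)$ and its gradient in $x$ decay exponentially in $r$, uniformly in $x$ and $y$. In particular, $X$ is exponentially $\beta$-mixing. Let $G_b$ be the kernel of $(1-L_b)^{-1}$, and let $\Gamma_b(x,y)=\int_0^\infty[p_b(r,x,y)-p_b(y)]\,dr$, so that $-L_b\Gamma_bF=F-\int p_bF$. Integration in time gives
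\begin{equation}\label{eq:green}
G_b\asymp\gamma_2,\qquad|\Gamma_b|\lesssim\gamma_2,\qquad|\nabla G_b|+|\nabla\Gamma_b|\lesssim\gamma_1 .
\end{equation}

\emph{Regularity} \cite{Friedman,Lunardi}. We have $\|p_b\|_{C^{1+s}}\le C$. Elliptic equations in non-divergence form with $C^s$ coefficients and data have solutions in $C^{2+s}$. The corresponding parabolic equations, with coefficients smooth in time and initial data in $C^s$, have bounded solutions $q$ with $\|q_r\|_{C^2}+\|\partial_rq_r\|_\infty\lesssim r^{s/2-1}$ on bounded time intervals. For bounded $F$, the functions $G_bF$ and $\Gamma_bF$ lie in $W^{2,p}$ for all finite $p$, so It\^o's formula applies to them. In particular,
\begin{equation}\label{eq:poisson}
\int_{T_1}^{T_2}\Big(F(X_r)-\int p_bF\Big)dr=\int_{T_1}^{T_2}\nabla\Gamma_bF(X_r)\cdot dW_r+O(\|F\|_\infty).
\end{equation}

Finally, let $\hat b\in\cB$ be a reference drift and put $h=b-\hat b$. A hat marks an object computed with $\hat b$, as in $\hat p$, $\hat L$, $\hat G$ and $\hat\Gamma$. Iterating the identities $G_b=\hat G+\hat G\,h\cdot\nabla G_b$ and $\int p_bF=\int\hat pF+\int p_b\,h\cdot\nabla\hat\Gamma F$, we obtain for small $\|h\|_\infty$
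\begin{equation}\label{eq:neumann}
G_b=\sum_{n\ge0}\hat G\,(h\cdot\nabla\hat G)^n,\qquad
\int p_bF=\sum_{n\ge0}\int\hat p\,(h\cdot\nabla\hat\Gamma)^nF .
\end{equation}

\section{From iterated It\^o integrals to polynomials of the drift}\label{sec:poly}

In this section, $\hat b$ is fixed and $\|h\|_\infty\le\eta$, where $\eta$ is below a small constant. We also fix an integer $m$ and a cutoff $\epsilon\in(0,\frac14)$. The symbol $\Lambda$ stands for any quantity of the form $C(\log\frac1\epsilon)^C$.

A \emph{window} is a stationary path $(X_r)_{0\le r\le\zeta}$, where $\zeta$ is an independent exponential time of mean one. A \emph{statistic} is a function of a window that may depend on $\hat b$ but not on $b$. Our goal is to estimate the polynomial
\[
\langle K,h^{\otimes k}\rangle=\int K(z_1,\dots,z_k)\cdot h(z_1)\otimes\dots\otimes h(z_k)\,dz
\]
for a given tensor-valued kernel $K$. For any finite list of points, define
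\[
\mu(z_1,\dots,z_k)=\prod_{i<k}|z_i-z_{i+1}|^{2-d},\qquad
w(z_1,\dots,z_k)=\max_{\pi}\mu(z_{\pi(1)},\dots,z_{\pi(k)}),
\]
where $\pi$ ranges over permutations. We use two spaces of functions with values in $(\mathbb{R}^d)^{\otimes k}$,
\[
\cH_k=L^2\big((\T^d)^k,w\big),\qquad\cF_k=L^2\big((\T^d)^{k+1},\mu\big).
\]
Both weights are integrable. The duals with respect to the unweighted pairing $\langle\cdot,\cdot\rangle$ are $\cH_k^*=L^2(1/w)$ and $\cF_k^*=L^2(1/\mu)$.

\subsection{Iterated integrals along the path}

The It\^o isometry is not enough here, because the inner integrands will depend on later positions of the path. We replace it with the following inequality. Put $\lambda(x,y)=1+\big|\log|x-y|\big|$ and $\omega=\lambda^2\gamma_2$.

\begin{lemma}\label{lem:hardy}
Let $M_0=0$ and $dM_r=U_r\cdot dW_r+U'_r\,dr$, where $U$ and $U'$ are progressively measurable and all their moments grow at most polynomially in $r$. For every measurable $F\ge0$,
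\[
\E_b\int_0^\infty e^{-r}M_r^2F(X_r)\,dr\lesssim
\int F(y)\,\E_b\int_0^\infty e^{-r}\omega(X_r,y)\big(|U_r|^2+|X_r-y|^2|U'_r|^2\big)\,dr\,dy .
\]
\end{lemma}

\begin{proof}
By monotone convergence, we may assume that $F$ is bounded. The kernel $\nu=\lambda^{-2}\gamma_0$ has bounded integrals in each variable. Let $V=G_b+G_b\circ\nu$. Splitting the integral $\int G_b(x,z)\nu(z,y)\,dz$ at $|z-x|=|x-y|/2$ and using \eqref{eq:green}, we find $V\lesssim\gamma_2$ and $|\nabla V|\lesssim\gamma_1$. Moreover, $(1-L_b)VF=F+\nu F$. It\^o's formula for $e^{-r}M_r^2\,VF(X_r)$ gives
\[
\E_b\int_0^\infty e^{-r}M^2(F+\nu F)(X_r)\,dr
=\int F(y)\,\E_b\int_0^\infty e^{-r}\big[V|U|^2+2M(U\cdot\nabla V+U'V)\big]dr\,dy,
\]
where the kernels on the right are evaluated at $(X_r,y)$. Now apply $2Ma\le\nu M^2+a^2/\nu$. The term $\nu M^2$ cancels the finite term with $\nu F$ on the left. The claim follows from $V+|\nabla V|^2/\nu\lesssim\omega$ and $V^2/\nu\lesssim|x-y|^2\omega$.
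\end{proof}

The differential $d\hat W_r=dW_r+h(X_r)\,dr$ is observable. Let $\Omega$ be the set where $|x_i-x_{i+1}|\ge\epsilon$ for all $i\le k$. For $F\in\cF_k^*$, define
\begin{equation}\label{eq:Z}
Z_k(F)=\int_{0<r_1<\dots<r_{k+1}<\zeta}
\frac{(\one_\Omega F)(X_{r_1},\dots,X_{r_{k+1}})}{\hat p(X_{r_1})\prod_{i\le k}\hat G(X_{r_i},X_{r_{i+1}})}\cdot
\bigotimes_{i=1}^k\Big[d\hat W_{r_i}-\nabla\log\hat G(X_{r_i},X_{r_{i+1}})\,dr_i\Big]dr_{k+1}.
\end{equation}
The precise meaning of this integral is given in the next proof. Put $\rho=G_b/\hat G$ and
\[
\Phi_k(x_1,\dots,x_{k+1})=\frac{p_b(x_1)}{\hat p(x_1)}\bigotimes_{i=1}^k\big[h(x_i)\rho(x_i,x_{i+1})+\nabla\rho(x_i,x_{i+1})\big].
\]

\begin{lemma}\label{lem:Z}
For $k\le m$, $Z_k(F)$ is a statistic that is linear in $F$, and
\[
\E_bZ_k(F)=\langle F,\one_\Omega\Phi_k\rangle,\qquad\|Z_k(F)\|_{L^2(\PP_b)}\le\Lambda\|F\|_{\cF_k^*}.
\]
\end{lemma}

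\begin{proof}
Write $d\hat W^0_r=dr$, and fix a word $\alpha\in\{0,\dots,d\}^k$. Let $H$ be a scalar function on $(\T^d)^{k+1}$ that is constant on the products of the cubes of some grid. It is a finite sum of products of functions of one variable. Hence
\[
I_\alpha(H)=\int_{0<r_1<\dots<r_{k+1}<\zeta}H(X_{r_1},\dots,X_{r_{k+1}})\,d\hat W^{\alpha_1}_{r_1}\cdots d\hat W^{\alpha_k}_{r_k}\,dr_{k+1}
\]
is a finite sum of ordinary iterated It\^o integrals. Explicitly, let $M^0=H$ and
\[
M^i_r(x_{i+1},\dots,x_{k+1})=\int_0^rM^{i-1}_{r'}(X_{r'},x_{i+1},\dots,x_{k+1})\,d\hat W^{\alpha_i}_{r'} .
\]
Then $I_\alpha(H)=\int_0^\zeta M^k_r(X_r)\,dr$. Put $\omega_0=|x-y|^2\omega$ and $\omega_j=\omega$ for $j\ge1$. We claim that, for every $\varphi\ge0$ and fixed $x_{i+2},\dots,x_{k+1}$,
\[
\E_b\int_0^\infty e^{-r}M^i_r(X_r,x_{i+2},\dots)^2\varphi(X_r)\,dr
\lesssim\int H^2\,\varphi(x_{i+1})\prod_{l\le i}\omega_{\alpha_l}(x_l,x_{l+1})\,dx_1\cdots dx_{i+1}.
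\]
For $i=0$, this is stationarity. For $i\ge1$, split $\varphi$ over the cubes, on each of which $M^i$ does not depend on its first argument. Apply Lemma~\ref{lem:hardy}, and then the claim for $i-1$ with the test function $\omega_{\alpha_i}(\cdot,y)$. This proves the claim. One more application of Lemma~\ref{lem:hardy}, with test function $1$, yields
\begin{equation}\label{eq:Ivar}
\E_bI_\alpha(H)^2\lesssim\int H^2\prod_{i\le k}\omega_{\alpha_i}(x_i,x_{i+1})\,dx .
\end{equation}

For the mean, let $M$ be as in Lemma~\ref{lem:hardy} and let $\varphi$ be bounded. It\^o's formula gives
\[
\E_b\int_0^\infty e^{-r}M_r\varphi(X_r)\,dr=\E_b\int_0^\infty e^{-r}\big[U_r\cdot\nabla G_b\varphi(X_r)+U'_r\,G_b\varphi(X_r)\big]dr .
\]
With $D^0=1$ and $D^j=h^j+\nabla^j$ for $j\ge1$, the same induction shows that
\begin{equation}\label{eq:Imean}
\E_bI_\alpha(H)=\int H\,p_b(x_1)\prod_{i\le k}D^{\alpha_i}G_b(x_i,x_{i+1})\,dx .
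\end{equation}

Any $H\in L^2$ supported in $\Omega$ is a limit in $L^2$ of step functions supported where all $|x_i-x_{i+1}|\ge\epsilon/2$. Along a sequence with summable errors, the integrals converge in $L^2$ and almost surely under every $\PP_b$. Thus $I_\alpha(H)$ is a statistic, and \eqref{eq:Ivar} and \eqref{eq:Imean} remain valid. We define \eqref{eq:Z} by expanding the tensor product into such integrals. Then \eqref{eq:Imean} gives the mean, because $(hG_b+\nabla G_b-G_b\nabla\log\hat G)/\hat G=h\rho+\nabla\rho$. The second moment is bounded by \eqref{eq:Ivar}, because $|\nabla\log\hat G|\lesssim|x-y|^{-1}$ and $\lambda(x_i,x_{i+1})\le\Lambda$ on $\Omega$.
\end{proof}

\subsection{Recovering the drift from the means}

By Lemma~\ref{lem:Z}, one window provides noisy observations of the functions $\Phi_k$. We now express $h^{\otimes k}$ \emph{linearly} in terms of them. Write $\rho=1+\rho_1+\rho_2+\cdots$, where $\rho_n$ is the term of degree $n$ in $h$ given by \eqref{eq:neumann}, and put
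\[
\beta(x,y)=h(x)+\nabla\rho_1(x,y),\qquad
\beta_k(x_1,\dots,x_{k+1})=\bigotimes_{i=1}^k\beta(x_i,x_{i+1}).
\]
The field $\beta(\cdot,y)$ is the first-order change in the drift of a window conditioned to end at $y$. The term $\nabla\rho_1$ is as large as $h$. It accounts for the dependence between nearby points mentioned in the introduction.

\begin{lemma}\label{lem:triangular}
For $k<n\le m$, there are linear operators $\cT_{kn}:\cH_n\to\cF_k$, independent of $b$ and of norm at most $\Lambda$, such that for every $k\le m$
\[
\Big\|\one_\Omega\Phi_k-\beta_k-\sum_{n=k+1}^m\cT_{kn}h^{\otimes n}\Big\|_{\cF_k}\lesssim\eta^{m+1}+\epsilon^{1/4}.
\]
\end{lemma}

\begin{lemma}\label{lem:inverse}
For $k\le m$, there is a linear operator $\cS_k:\cF_k\to\cH_k$, independent of $b$ and of norm at most $\Lambda$, such that $\|\cS_k\beta_k-h^{\otimes k}\|_{\cH_k}\lesssim\epsilon^s$.
\end{lemma}

The proofs are in Appendices~\ref{app:triangular} and~\ref{app:inverse}. The second lemma rests on an exact identity, which recovers each frequency band of an invertible transform of $h$ from $\beta(\cdot,y)$, locally and for \emph{every} $y$. The freedom in $y$ allows the path to visit the $k$ points in the most likely order. This is why we gain the larger weight $w$. Together, the two lemmas give the main result of this section.

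\begin{proposition}\label{prop:poly}
For $k\le m$, there is a linear map $K\mapsto Y_k(K)$ from $\cH_k^*$ to statistics such that, for all $b\in\cB$ with $\|b-\hat b\|_\infty\le\eta$,
\[
\|Y_k(K)\|_{L^2(\PP_b)}\le\Lambda\|K\|_{\cH_k^*},\qquad
\big|\E_bY_k(K)-\langle K,h^{\otimes k}\rangle\big|\le\Lambda\big(\eta^{m+1}+\epsilon^{s/4}\big)\|K\|_{\cH_k^*}.
\]
\end{proposition}

\begin{proof}
For $k=m,m-1,\dots,1$, define
\[
Y_k(K)=Z_k(\cS_k^*K)-\sum_{n=k+1}^mY_n(\cT_{kn}^*\cS_k^*K).
\]
The first bound follows by downward induction from Lemmas~\ref{lem:Z}--\ref{lem:inverse}. By Lemma~\ref{lem:Z} and the induction hypothesis, the mean equals
\[
\Big\langle K,\ \cS_k\Big(\one_\Omega\Phi_k-\sum_{n>k}\cT_{kn}h^{\otimes n}\Big)\Big\rangle
\]
up to an error of the stated size. Up to errors of the same size, this is $\langle K,\cS_k\beta_k\rangle$ by Lemma~\ref{lem:triangular}, and then $\langle K,h^{\otimes k}\rangle$ by Lemma~\ref{lem:inverse}.
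\end{proof}

\section{Path-space estimation of the response}\label{sec:est}

To reach the efficient variance, we separate from $\theta$ a part that can be estimated by a time average. The next lemma shows that this part absorbs the strongest singularities of all orders.

\begin{lemma}\label{lem:expansion}
Let $\theta$ be one of (R1)--(R4). For each $\hat b\in\cB$, there are a continuous function $\phi_{\hat b}$, a continuous vector field $\psi_{\hat b}$ and kernels $K_k$, $k\ge2$, such that, whenever $b=\hat b+h\in\cB$ and $\|h\|_\infty$ is below a small constant,
\begin{equation}\label{eq:expansion}
\theta(b)=\int p_b\,(\phi_{\hat b}+\psi_{\hat b}\cdot h)+\sum_{k\ge2}\langle K_k,h^{\otimes k}\rangle,\qquad
|K_k(z)|\le C^k\diam(z)\prod_{i<k}|z_i-z_{i+1}|^{1-d}.
\end{equation}
Here $\diam(z)=\max_{i,l}|z_i-z_l|$. The map $\hat b\mapsto(\phi_{\hat b},\psi_{\hat b})$ is bounded and uniformly continuous for the uniform norms.
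\end{lemma}

The proof is in Appendix~\ref{app:expansion}. From \eqref{eq:neumann} and \eqref{eq:expansion}, we obtain the derivative of $\theta$,
\begin{equation}\label{eq:gradient}
\theta(b+h)=\theta(b)+\int p_b\,g_b\cdot h+O(\|h\|_\infty^2),\qquad g_b=\nabla\Gamma_b\phi_b+\psi_b .
\end{equation}
Let $V_b=\int p_b|g_b|^2$.

We now describe the estimator, given the path $(X_r)_{0\le r\le T}$. The tuning parameters are
\[
\eta=T^{-s/(9d)},\quad m=\lceil9d/s\rceil,\quad\epsilon=T^{-4/s},\quad\ell=\eta^{2/d},\quad T_1=2\sqrt T,\quad n=\lfloor T/(5\log^2T)\rfloor .
\]
\begin{enumerate}
\item Partition $\T^d$ into cubes $Q$ of side $\asymp T^{-1/(8d)}$. On $Q$, estimate $b$ by the ratio of $\int_0^{\sqrt T}\one_Q(X_r)(dW_r+b(X_r)\,dr)$ to $\int_0^{\sqrt T}\one_Q(X_r)\,dr$, with $0/0=0$. Let $\hat b$ be the point closest to this histogram in a finite $T^{-1}$-net of $\cB$ for the uniform norm.
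\item Compute
\[
\hat\theta^{(1)}=\frac1{T-T_1}\int_{T_1}^T\big[\phi_{\hat b}(X_r)\,dr+\psi_{\hat b}(X_r)\cdot d\hat W_r\big].
\]
\item In $[T_1,T]$, take $2n$ intervals of length $\log^2T$, separated by gaps of the same length. Extract one window from each, using independent exponential times. Let $\bar Y_k$ and $\bar Y_k'$ be the averages of $Y_k$ over the first $n$ and the last $n$ windows.
\item For $2\le k\le m$, restrict $K_k$ to the set where all links $|z_i-z_{i+1}|$ are at least $\epsilon$. Split the result as $K_k^0+\dots+K_k^{k-1}$. Here $K_k^0$ is the part where no link exceeds $\ell$, and $K_k^i$ is the part where the first link exceeding $\ell$ is the $i$th. Put
\[
\hat\theta^{(2)}=\sum_{k=2}^m\Big[\bar Y_k(K_k^0)+\sum_{i=1}^{k-1}(\bar Y_i\otimes\bar Y'_{k-i})(K_k^i)\Big].
\]
The tensor product maps $K\otimes K'$ to $\bar Y_i(K)\bar Y'_{k-i}(K')$, and it is extended by linearity and continuity. If some exponential time exceeds $\log^2T$, put $\hat\theta^{(2)}=0$.
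\item Let $\hat\theta_T$ be the projection of $\hat\theta^{(1)}+\hat\theta^{(2)}$ onto the interval $[\inf_\cB\theta-1,\ \sup_\cB\theta+1]$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $d\ge1$, $0<s<1$ and $R>0$, and let $\theta$ be one of (R1)--(R4). Then
\begin{equation}\label{eq:main}
\lim_{T\to\infty}\ \sup_{b\in\cB}\ \E_b\Big|\sqrt T\big(\hat\theta_T-\theta(b)\big)-\frac1{\sqrt T}\int_0^Tg_b(X_r)\cdot dW_r\Big|^2=0 .
\end{equation}
In particular, $\sqrt T(\hat\theta_T-\theta(b))$ converges in law to $\mathcal N(0,V_b)$. The variance $V_b$ is the semiparametric efficiency bound at every interior point of $\cB$, and
\begin{equation}\label{eq:minimax}
\lim_{T\to\infty}T\,\inf_{\tilde\theta}\,\sup_{b\in\cB}\E_b\big(\tilde\theta-\theta(b)\big)^2=\sup_{b\in\cB}V_b<\infty,
\end{equation}
where the infimum is over all estimators based on $(X_r)_{0\le r\le T}$.
\end{theorem}

\begin{proof}
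\emph{The preliminary estimate.} By \eqref{eq:poisson} and the exponential martingale inequality, with probability $1-O(T^{-2})$ we have, for all cubes $Q$,
\[
\Big|\int_0^{\sqrt T}\one_Q(X_r)\,dW_r\Big|+\Big|\int_0^{\sqrt T}\one_Q(X_r)\,dr-\sqrt T\int_Qp_b\Big|\le T^{1/4}\log T .
\]
Since $\sqrt T\int_Qp_b\asymp T^{3/8}$, the histogram then has error $O(T^{-s/(8d)})$. Hence $\|h\|_\infty\le\eta$ for large $T$.

By exponential mixing, each of the following assumptions changes the relevant joint law by $O(T^{-2})$ in total variation. To analyze $\hat\theta^{(1)}$, we assume that $\hat b$ is independent of $(X_r)_{r\ge T_1}$. To analyze $\hat\theta^{(2)}$, we assume that $\hat b$ and the $2n$ windows are independent, and that the windows have unrestricted length. In both cases, we condition on a value of $\hat b$ with $\|h\|_\infty\le\eta$.

\emph{The first-order term.} Let $F=\phi_{\hat b}+\psi_{\hat b}\cdot h$. By \eqref{eq:poisson},
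\[
\hat\theta^{(1)}-\int p_bF=\frac1{T-T_1}\int_{T_1}^T(\nabla\Gamma_bF+\psi_{\hat b})(X_r)\cdot dW_r+O(T^{-1}).
\]
By Lemma~\ref{lem:expansion} and \eqref{eq:green}, the integrand is $g_b+o(1)$ uniformly. The right side therefore differs from $\xi_T=(T-T_1)^{-1}\int_{T_1}^Tg_b(X_r)\cdot dW_r$ by $o(T^{-1/2})$ in $L^2$.

\emph{The higher-order terms.} Dropping the degrees $k>m$ and the links shorter than $\epsilon$ changes the series in \eqref{eq:expansion} by $O(\eta^{m+1}+\epsilon)=O(T^{-1})$. The kernel bound gives
\[
|K_k|^2/\mu\lesssim\diam(z)^2\prod_{i<k}|z_i-z_{i+1}|^{-d}.
\]
On the support of $K_k^0$, we have $\diam(z)\le k\ell$ and $w\ge\mu$. On the support of $K_k^i$ with $i\ge1$, we have $w(z_1,\dots,z_i)\,w(z_{i+1},\dots,z_k)\ge\ell^{d-2}\mu(z)$. Therefore
\[
\|K_k^0\|_{\cH_k^*}\le\Lambda\ell,\qquad\|K_k^i\|_{\cH_i^*\otimes\cH_{k-i}^*}\le\Lambda\ell^{1-d/2}.
\]
Regard $\bar Y_i$ and $h^{\otimes i}$ as operators from $\cH_i^*$ to $L^2(\PP_b)$. Proposition~\ref{prop:poly} gives $\|\bar Y_i-h^{\otimes i}\|\le\Lambda T^{-1/2}$, and clearly $\|h^{\otimes i}\|\lesssim\eta$. The two groups of windows are independent, and operator norms are multiplicative under Hilbert tensor products. Since $T^{-1/2}\le\eta$, it follows that
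\[
\|\bar Y_i\otimes\bar Y'_{k-i}-h^{\otimes k}\|\le\Lambda\eta\,T^{-1/2}.
\]
As $\eta\ell^{1-d/2}=\ell$ and $\Lambda$ is a power of $\log T$, we conclude that
\[
\Big\|\hat\theta^{(2)}-\sum_{k\ge2}\langle K_k,h^{\otimes k}\rangle\Big\|_{L^2}\le\Lambda\ell\,T^{-1/2}+O(T^{-1})=o(T^{-1/2}).
\]

\emph{Conclusion.} Truncating each of the two errors at one and returning to the true law, we obtain
\[
\E_b\Big[1\wedge\big|\hat\theta^{(1)}+\hat\theta^{(2)}-\theta(b)-\xi_T\big|^2\Big]=o(T^{-1}),
\]
uniformly over $\cB$. If $|\xi_T|\le1$, then $\theta(b)+\xi_T$ lies in the interval of step~5, so $|\hat\theta_T-\theta(b)-\xi_T|^2$ is at most a constant times the quantity in brackets. The event $|\xi_T|>1$ makes an exponentially small contribution. This proves \eqref{eq:main}, since $T_1=o(T)$. If coordinates were appended, the formulas of Appendix~\ref{app:expansion} show that $g_b$ does not depend on them and has no component along them. The martingale central limit theorem gives the limit law.

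Let $b$ be an interior point of $\cB$ in the $C^s$ norm, and let $h$ be smooth. By Girsanov's theorem and \eqref{eq:poisson},
\[
\log\frac{d\PP_{b+h/\sqrt T}}{d\PP_b}=\frac1{\sqrt T}\int_0^Th(X_r)\cdot dW_r-\frac12\int p_b|h|^2+o_{\PP_b}(1).
\]
By \eqref{eq:gradient}, the derivative of $\theta$ has squared norm $V_b$ in this locally asymptotically normal experiment. The convolution and local asymptotic minimax theorems \cite[Section~3.11]{VW} show that $V_b$ is a lower bound for the asymptotic variance of regular estimators, and for the normalized minimax risk. The interior points are dense and $b\mapsto V_b$ is continuous. This gives the lower bound in \eqref{eq:minimax}, and \eqref{eq:main} gives the upper bound.
\end{proof}

\begin{remark}
The auxiliary randomness can be removed by taking the conditional expectation given the path, which preserves \eqref{eq:main}. Knowledge of $s$ and $R$ is not needed either. Indeed, use the estimator for $(s,R)=(1/j,j)$, and let $j=j(T)$ tend to infinity so slowly that the supremum in \eqref{eq:main} still tends to zero. This single estimator satisfies \eqref{eq:main} on every H\"older ball.
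\end{remark}

\section{Discretely sampled time series}\label{sec:discrete}

As in \cite{ZHL}, suppose now that the data are $X_0,X_\tau,\dots,X_{N\tau}$, and put $T=N\tau$. Efficiency survives under a condition on the step that does not involve the dimension.

\begin{corollary}\label{cor:hf}
If $T\to\infty$ and $T\tau^s\to0$, there is a randomized estimator $\tilde\theta$ based on the time series such that $\sqrt T(\tilde\theta-\theta(b))$ converges in law to $\mathcal N(0,V_b)$ for every $b\in\cB$. In particular, for every $\alpha<s/(2s+2)$, a suitable step gives the error $O_{\PP}(N^{-\alpha})$, uniformly over $\cB$ and in every dimension.
\end{corollary}

\begin{proof}
Join consecutive samples by independent bridges of the known process with generator $\frac12\Delta$, and apply $\hat\theta_T$ to the resulting path. It suffices to show that the Kullback-Leibler divergence of $\PP_b$ from the law of this path tends to zero uniformly. This divergence is $N$ times the mean divergence of a true bridge from a driftless one.

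For each $x$, choose $\varphi_x>0$ with $\|\log\varphi_x\|_{C^4}\le C$ and $\nabla\log\varphi_x(x)=b(x)$. Tilt the driftless law started at $x$ by $\varphi_x(X_\tau)$. The tilted law has the driftless bridges, and its drift at $(r,y)$ is
\[
\nabla\log e^{(\tau-r)\Delta/2}\varphi_x(y)=b(x)+O(|y-x|+\tau).
\]
By the chain rule, the mean divergence between the bridges is at most the divergence of the true law on $[0,\tau]$ from the tilted one. By Girsanov's theorem, the latter is $O(\tau^{1+s})$. The total is $O(T\tau^s)$.
\end{proof}

For a fixed step, the situation is different, whatever method is used.

\begin{theorem}\label{thm:lower}
Fix $\tau,t,R>0$ and any $s>0$, and let $d>4(s+1)$. Let $\sigma=I$ and $c=e_1$, and let $A$ be a smooth nonconstant function of the second coordinate that vanishes on an interval. For every $\alpha>4(s+1)/d$,
\[
\liminf_{N\to\infty}\ \inf_{\tilde k}\ \sup_{\|b\|_{C^s}\le R}\PP_b\big(|\tilde k-k_A(t)|\ge N^{-\alpha}\big)\ge\frac12,
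\]
where the infimum is over all estimators based on $X_0,X_\tau,\dots,X_{N\tau}$.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, constructs two random media that oscillate on a scale much finer than $\sqrt\tau$. Their time series cannot be told apart, but their responses to the same force differ. Thus the parametric rate is impossible at a fixed step when $d>8(s+1)$, and the best exponent tends to zero as $d$ grows.

\section{Summary and discussion}\label{sec:summary}

We have shown that one unforced trajectory determines the linear and the full response of an elliptic diffusion at the parametric rate, with the optimal variance, in any dimension and for any H\"older drift. The information that makes this possible lies in the short-time structure of the path. It is retained by sampling at a polynomially small step, and it is lost at a fixed step.

These results concern rates and asymptotic variances for a fixed $d$. We have not controlled how the constants, or the length $T$ at which the asymptotics take effect, grow with $d$. The estimator uses iterated integrals of order about $9d/s$, and we make no claim that it is practical. Our proofs also use a compact state space and a known nondegenerate noise. They do not cover the unbounded domains and the underdamped Langevin dynamics considered in \cite{ZHL}. Extending them to those settings, and finding the exact minimax rate for every step $\tau$, remain open.

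\appendix

\section{Proof of Lemma~\ref{lem:triangular}}\label{app:triangular}

For $n\ge1$, the kernel of $\hat G(x,y)\rho_n(x,y)$, as a polynomial in $h$, is
\[
\hat G(x,z_1)\,\nabla\hat G(z_1,z_2)\otimes\dots\otimes\nabla\hat G(z_n,y).
\]
Also, $\nabla\rho_n=\hat G^{-1}\nabla(\hat G\rho_n)-\rho_n\nabla\log\hat G$. By \eqref{eq:riesz} and \eqref{eq:green},
\begin{equation}\label{eq:rho}
|\rho_n(x,y)|\le(C\eta)^n|x-y|,\qquad|\nabla\rho_n(x,y)|\le(C\eta)^n .
\end{equation}
Likewise, the term of degree $n$ in $p_b/\hat p$ is at most $(C\eta)^n$. All these bounds hold with absolute values inside the integrals. Consequently, the lowest-degree term of $\Phi_k$ is $\beta_k$, and the terms of degree above $m$ sum to $O(\eta^{m+1})$ uniformly. Since $\Phi_k$ is bounded, the factor $\one_\Omega$ changes it by $O(\epsilon)$ in $\cF_k$.

Consider one of the finitely many terms of degree $n$, where $k<n\le m$. It is an integral over points $z$ that are \emph{inserted} before $x_1$ or between consecutive $x_i$. Let $v$ be the resulting ordered list of all the points. For $i\le k$, call $x_i$ \emph{passive} if the term uses $\nabla\rho$ rather than $h\rho$ at $x_i$. The $n$ factors of $h$ sit at the inserted points and at the non-passive $x_i$, $i\le k$. Denote this sublist by $v'$. The term equals $\cT h^{\otimes n}$, where
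\[
\cT H(x)=\int\mathsf t(x,z)H(v')\,dz,\qquad
|\mathsf t(x,z)|\lesssim\frac{\mu(v)}{\mu(x)}\prod_{u\text{ inserted or passive}}\frac1{|u-u^*|}.
\]
For an inserted point $u$, $u^*$ is its successor in $v$. For a passive point $u=x_i$, $u^*$ is its successor or $x_{i+1}$, according to the two terms of $\nabla\rho_n$. In all cases, $u^*$ comes after $u$.

We will integrate out the points $u$ from left to right. The $3G$ inequality
\[
\gamma_2(y,u)\gamma_2(u,y')\lesssim\gamma_2(y,y')\big[\gamma_2(y,u)+\gamma_2(u,y')\big],
\]
which follows from the triangle inequality, gives
\begin{equation}\label{eq:3G}
\int\mu(v)\,\frac{\one\{|u-u^*|\ge\epsilon\}}{|u-u^*|^2}\,du\lesssim\log\frac1\epsilon\ \mu(v\setminus u),\qquad
\int\frac{\mu(v)}{|u-u^*|^{3/2}}\,du\lesssim\mu(v\setminus u),
\end{equation}
uniformly in the position of $u^*$. Because of the order of integration, no other singular factor contains $u$ when its turn comes.

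Let $\cT^\epsilon$ be obtained by restricting $\mathsf t$ to the set where all $|u-u^*|\ge\epsilon$. With the integrals taken over this set, the Cauchy-Schwarz inequality gives
\[
|\cT^\epsilon H(x)|^2\lesssim
\Big(\int\frac{\mu(v)}{\mu(x)}\prod_{u\text{ inserted}}|u-u^*|^{-2}\,dz\Big)
\Big(\int\frac{\mu(v)}{\mu(x)}|H(v')|^2\prod_{u\text{ passive}}|u-u^*|^{-2}\,dz\Big).
\]
The first factor is at most $\Lambda$ by \eqref{eq:3G}. Multiply the second factor by $\mu(x)$, and integrate out the passive points and then $x_{k+1}$, on which $H$ does not depend. By \eqref{eq:3G} again,
\[
\|\cT^\epsilon H\|_{\cF_k}^2\le\Lambda\int|H(v')|^2\mu(v')\,dv'\le\Lambda\|H\|_{\cH_n}^2 .
\]

It remains to bound $(\cT-\cT^\epsilon)h^{\otimes n}$. This function is uniformly bounded, by the estimates behind \eqref{eq:rho}. On the discarded set, $\prod|u-u^*|^{-1}\lesssim\epsilon^{1/2}\prod|u-u^*|^{-3/2}$, so its $L^1(\mu)$ norm is $O(\epsilon^{1/2})$ by \eqref{eq:3G}. Its norm in $\cF_k$ is therefore $O(\epsilon^{1/4})$. We take for $\cT_{kn}$ the sum of the operators $\cT^\epsilon$ over the terms of degree $n$. \qed

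\section{Proof of Lemma~\ref{lem:inverse}}\label{app:inverse}

\emph{Step 1: An exact identity.} Fix $y$. As functions of $x\ne y$, the kernels satisfy $(1-\hat L)\hat G=0$ and $(1-\hat L)(\hat G\rho_1)=h\cdot\nabla\hat G$. The product rule gives $\hat L\rho_1=-\nabla\log\hat G\cdot\beta$. Put $\hat b^y=\hat b+\nabla\log\hat G(\cdot,y)$. Since $\nabla\rho_1=\beta-h$, we obtain
\[
-\tfrac12\Delta\rho_1=\hat b^y\cdot\beta-\hat b\cdot h .
\]
The gradient of $\rho_1$ is bounded and $|\hat b^y(x)|\lesssim|x-y|^{-1}$, so this equation holds across $x=y$ in the sense of distributions. Let $\Gamma_0$ be the operator $\Gamma_b$ for $b=0$. Solving for $\nabla\rho_1$, we find
\begin{equation}\label{eq:identity}
\tilde h:=h-\nabla\Gamma_0(\hat b\cdot h)=\beta(\cdot,y)-\nabla\Gamma_0\big(\hat b^y\cdot\beta(\cdot,y)\big)\qquad\text{for every }y .
\end{equation}
The left side does not depend on $y$, and $\|\tilde h\|_{C^s}\le C$. The function $u=\Gamma_0(\hat b\cdot h)$ satisfies $-\hat Lu=\hat b\cdot\tilde h+\text{const}$. Hence
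\begin{equation}\label{eq:U}
h=\mathcal U\tilde h:=\tilde h+\nabla\hat\Gamma(\hat b\cdot\tilde h).
\end{equation}

\emph{Step 2: Localization.} Let $\square\ge0$ be the Hodge Laplacian on functions and vector fields. It commutes with $\nabla$, and it equals $-\Delta$ on functions. Choose an even Schwartz function $\chi$ with $\chi(0)=1$ and compactly supported Fourier transform. Put $\Pi_j=\chi(2^{-j}\sqrt\square)$ for $j\ge0$, and $\Pi_{-1}=0$. The function $\tilde\chi(a)=[\chi(a)-\chi(2a)]/a^2$ is also even and Schwartz, with compactly supported Fourier transform. For $j\ge1$,
\[
\Pi_j-\Pi_{j-1}=4^{-j}\tilde\chi(2^{-j}\sqrt\square)\,\square,\qquad
(\Pi_j-\Pi_{j-1})\nabla\Gamma_0=2\cdot4^{-j}\,\nabla\tilde\chi(2^{-j}\sqrt\square).
\]
By finite propagation speed and elliptic estimates \cite{CGT}, the kernels of $\chi(2^{-j}\sqrt\square)$ and $\tilde\chi(2^{-j}\sqrt\square)$ are supported within distance $C2^{-j}$ of the diagonal. They are $O(2^{jd})$, and their gradients are $O(2^{j(d+1)})$. For $\sigma=I$, they are simply convolutions with rescaled smooth bumps. Interpolation between $C^0$ and $C^2$ then gives
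\begin{equation}\label{eq:approx}
\|\Pi_J\tilde h-\tilde h\|_\infty\lesssim2^{-Js}.
\end{equation}
Let $\tilde h_j=(\Pi_j-\Pi_{j-1})\tilde h$. Applying $\Pi_j-\Pi_{j-1}$ to \eqref{eq:identity}, we obtain matrix kernels $\kappa_j$, independent of $b$, such that for every $y$
\begin{equation}\label{eq:probe}
\tilde h_j(z)=\int\kappa_j(z;x,y)\beta(x,y)\,dx,\qquad
|\kappa_j(z;x,y)|\lesssim2^{jd}\Big(1+\frac{2^{-j}}{|x-y|}\Big)\one\{|z-x|\le C2^{-j}\}.
\end{equation}
This includes $j=0$, where $\Pi_0\nabla\Gamma_0$ has a smooth kernel and we take $C$ larger than the diameter of $\T^d$. In particular, $\int|\kappa_j|^2\,dx\lesssim2^{jd}$, uniformly in $z$ and $y$.

\emph{Step 3: Two properties of the weight.} Let $D$ be a metric on a set $S$ with at most $m$ elements. Let $w_D(S)$ be the maximum, over all orderings of $S$, of the product of $D^{2-d}$ over consecutive pairs. If $|S|\ge2$, $i\in S$ and $D_i=\min_{l\ne i}D(i,l)$, then
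\begin{equation}\label{eq:insert}
w_D(S)\asymp D_i^{2-d}\,w_D(S\setminus i).
\end{equation}
For the upper bound, delete $i$ from an optimal ordering. Each edge at $i$ has length at least $D_i$. If there are two such edges, the longer one is at least half as long as the edge that replaces them. For the lower bound, take an optimal ordering of $S\setminus i$ and start at a point nearest to $i$. Follow the ordering until the first edge $(a,a')$ longer than $D_i$, or until the last point $a$. Insert $i$ after $a$. Then $D(a,i)\le mD_i$ and, if $a'$ exists, $D(i,a')\le(m+1)D(a,a')$. This proves \eqref{eq:insert}.

Now fix $\mathbf j=(j_1,\dots,j_k)$ and put $\delta_i=2^{-j_i}$. For $z\in(\T^d)^k$ and $i\ne l$, let $D_z(i,l)=|z_i-z_l|+\delta_i+\delta_l$, and put $\bar w(z)=w_{D_z}(\{1,\dots,k\})$. Let $\mathsf B(z)$ be the box of points $z'$ with $|z'_i-z_i|\le C\delta_i$ for all $i$. Then $\bar w\asymp\bar w(z)$ on $\mathsf B(z)$, and
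\begin{equation}\label{eq:average}
\prod_i\delta_i^{-d}\int_{\mathsf B(z)}w(z')\,dz'\lesssim\bar w(z).
\end{equation}
To prove \eqref{eq:average}, choose $i$ with the largest $\delta_i$. By \eqref{eq:insert}, $w(z')\lesssim w(z'\setminus z'_i)\sum_{l\ne i}|z'_i-z'_l|^{2-d}$. The average of the $l$th summand over $z'_i$ is at most $C(|z_i-z'_l|+\delta_i)^{2-d}\lesssim D_z(i,l)^{2-d}$. Induction on $k$ and the lower bound in \eqref{eq:insert} for $D_z$ complete the argument.

\emph{Step 4: The operator.} Let $\pi=\pi(z)$ be the lexicographically first ordering that attains $\bar w(z)$. Define
\[
\cS_{\mathbf j}\Phi(z)=\int\bigotimes_{i=1}^k\kappa_{j_{\pi(i)}}(z_{\pi(i)};x_i,x_{i+1})\ \Phi(x_1,\dots,x_{k+1})\,dx,
\]
where the $i$th tensor factor of the result is moved to position $\pi(i)$. Take $\Phi=\beta_k$ and integrate over $x_1,x_2,\dots$ in turn. By \eqref{eq:probe}, each integral is independent of the next variable. Hence
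\begin{equation}\label{eq:exact}
\cS_{\mathbf j}\beta_k=\tilde h_{j_1}\otimes\dots\otimes\tilde h_{j_k}.
\end{equation}
For general $\Phi$, let $x^\pi\in(\T^d)^k$ be the point whose coordinate $\pi(i)$ is $x_i$. The integrand vanishes unless $z\in\mathsf B(x^\pi)$. In that case $|x_i-x_{i+1}|\lesssim D_z(\pi(i),\pi(i+1))$ for $i<k$, so $\mu(x)\gtrsim\bar w(z)$. By the Cauchy-Schwarz inequality and the bound on $\int|\kappa_j|^2$,
\[
|\cS_{\mathbf j}\Phi(z)|^2\lesssim\frac{\prod_i\delta_i^{-d}}{\bar w(z)}\sum_\pi\int\one\{z\in\mathsf B(x^\pi)\}\,|\Phi(x)|^2\mu(x)\,dx .
\]
Multiply by $w(z)$, integrate over $z$ first, and use \eqref{eq:average}. This shows that $\|\cS_{\mathbf j}\|_{\cF_k\to\cH_k}\le C$.

The operator $\mathcal U$, acting on any one variable, is bounded on $\cH_k$. Indeed, the kernel of $\mathcal U-I$ is at most $C\gamma_1$, which has bounded integrals. By \eqref{eq:insert} and \eqref{eq:riesz}, we also have $\int\gamma_1(z_1,x)\,w(z_1,z_2,\dots)\,dz_1\lesssim w(x,z_2,\dots)$. The Cauchy-Schwarz inequality gives the boundedness.

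Finally, let $J=\lceil\log_2(1/\epsilon)\rceil$ and
\[
\cS_k=\mathcal U^{\otimes k}\sum_{\mathbf j\in\{0,\dots,J\}^k}\cS_{\mathbf j}.
\]
Its norm is at most $C(J+1)^k$. By \eqref{eq:exact}, $\cS_k\beta_k=(\mathcal U\Pi_J\tilde h)^{\otimes k}$. By \eqref{eq:U} and \eqref{eq:approx}, $\|\mathcal U\Pi_J\tilde h-h\|_\infty\lesssim\epsilon^s$. Since $w$ is integrable, the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:expansion}}\label{app:expansion}

\emph{Finite time.} Put $(a,c_0,e)=(0,c,0)$ for (R1) and $(a,c_0,e)=(1,0,\delta fc)$ for (R2). Let $u$ solve $(\partial_r+L_{b+e})u=0$ on $[0,t]$ with $u_t=A$, and let $\hat u$ be the solution for $\hat b$. In both cases,
\[
\theta(b)=\int p_b\,(au_0+c_0\cdot\nabla u_0-aA).
\]
Define $q$ by the forward equation
\[
\partial_r(\hat pq)=L^*_{\hat b+e}(\hat pq),\qquad\hat pq_0=a\hat p-\dv(c_0\hat p).
\]
Since $\hat L^*(\hat pq)=\hat p\,[\frac12\Delta q+(\nabla\log\hat p-\hat b)\cdot\nabla q]$, this is an equation for $q$ in non-divergence form, with coefficients and initial datum in $C^s$. Thus $q$ is bounded, and $\|q_r\|_{C^2}+\|\partial_rq_r\|_\infty$ is integrable on $[0,t]$. The gradient of $\hat u$ is bounded because $A$ is smooth. Set
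\[
\phi_{\hat b}=a\hat u_0+c_0\cdot\nabla\hat u_0-aA,\qquad\psi_{\hat b}=\int_0^tq_r\nabla\hat u_r\,dr .
\]

The difference $v=u-\hat u$ satisfies $(\partial_r+L_{b+e})v=-h\cdot\nabla\hat u$ and $v_t=0$. Therefore the remainder $\theta(b)-\int p_b(\phi_{\hat b}+\psi_{\hat b}\cdot h)$ equals
\[
J_b(v):=\int p_b\Big[av_0+c_0\cdot\nabla v_0+\int_0^tq\,(\partial_r+L_{b+e})v\,dr\Big].
\]
By the definition of $q$, we have $J_{\hat b}(v)=0$ for this same $v$. We integrate by parts in time and use $\int p_bL_b(qv)=0$, that is, $\int p_b\,qL_bv=-\int p_b(vL_bq+\nabla q\cdot\nabla v)$. The result is $J_b(v)=\int p_b\,\Xi-\int_0^t\!\int p_b\,(h\cdot\nabla q)\,v\,dr$, where
\[
\Xi=(a-q_0)v_0+c_0\cdot\nabla v_0+\int_0^t\big[(qe-\nabla q)\cdot\nabla v-v\,(\partial_r+\hat L)q\big]dr .
\]
The same computation with $\hat b$ gives $\int\hat p\,\Xi=J_{\hat b}(v)=0$. Hence
\begin{equation}\label{eq:remainder}
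J_b(v)=\int(p_b-\hat p)\,\Xi-\int_0^t\!\!\int p_b\,(h\cdot\nabla q)\,v\,dr .
\end{equation}

We expand \eqref{eq:remainder} in powers of $h$. Let $\mathcal D$ be the solution operator of $-(\partial_r+L_{\hat b+e})$ with zero terminal value. Then $v=\sum_{n\ge1}(\mathcal D\,h\cdot\nabla)^n\hat u$. Integrating \eqref{eq:gauss} over each time increment, we see that the kernel of degree $n$ of $v_r(x)$ is at most
\[
C^n\gamma_2(x,z_1)\gamma_1(z_1,z_2)\cdots\gamma_1(z_{n-1},z_n),
\]
uniformly in $r$. For $\nabla v_r(x)$, the first factor is replaced by $\gamma_1(x,z_1)$, and so the latter bound also holds for $\Xi(x)$. By \eqref{eq:neumann}, the kernel of degree $n$ of $p_b(x)$ is at most $C^n\gamma_1(y_1,y_2)\cdots\gamma_1(y_n,x)$.

Both terms of \eqref{eq:remainder} start at degree two. In the first, no factor $h$ sits at $x$, and the integration over $x$ produces a link $\gamma_1\circ\gamma_1\lesssim\gamma_2$. In the second, a factor $h$ sits at $x$ and is followed by the link $\gamma_2(x,z_1)$. Thus every kernel is bounded by a chain of links $\gamma_1$ in which one link is replaced by $\gamma_2$. Since $\gamma_2(z_i,z_{i+1})\le\diam(z)\,\gamma_1(z_i,z_{i+1})$, this proves \eqref{eq:expansion}.

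\emph{Stationary statistics.} Put $(a,c_0,e)=(0,c,0)$ for (R3) and $(a,c_0,e)=(1,0,\delta c)$ for (R4). With $u=\Gamma_{b+e}A$,
\[
\theta(b)=a\int p_{b+e}A+\int p_b\,(c_0\cdot\nabla u-aA).
\]
Define $q\in C^{2+s}$ by $L^*_{\hat b+e}(\hat pq)=\dv(c_0\hat p)$ and $\int\hat pq=a$. Set
\[
\phi_{\hat b}=a\int p_{\hat b+e}A+c_0\cdot\nabla\hat u-aA,\qquad\psi_{\hat b}=q\nabla\hat u .
\]
Up to a constant, $u-\hat u$ equals $v=\sum_{n\ge1}(\Gamma_{\hat b+e}\,h\cdot\nabla)^n\hat u$. It satisfies $L_{b+e}v=\varsigma-h\cdot\nabla\hat u$, where $\varsigma=\int(p_{b+e}-p_{\hat b+e})A$. The remainder is now
\[
J_b(v)-\varsigma\int(p_b-\hat p)\,q,\qquad J_b(v):=\int p_b\,[c_0\cdot\nabla v+qL_{b+e}v].
\]
Again $J_{\hat b}(v)=0$. Thus \eqref{eq:remainder} holds without the time integral, with $\Xi=(c_0+qe-\nabla q)\cdot\nabla v-v\hat Lq$, and its kernels are bounded as before by \eqref{eq:green}. By \eqref{eq:neumann}, the additional term is a sum of products of two chains, each of degree at least one. We join them by the link $1\lesssim\gamma_2$. This proves \eqref{eq:expansion}.

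In all four cases, the regularity estimates, the Arzel\`a-Ascoli theorem and the uniqueness of solutions show that $\phi_{\hat b}$ and $\psi_{\hat b}$ depend continuously on $\hat b\in\cB$ in the uniform norm. The set $\cB$ is compact in that norm, so the continuity is uniform. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix, $x_1$ and $x_2$ denote coordinates, and $\ell$, $m$, $\omega$, $\lambda_l$ and $\rho$ have new meanings. We may assume $\alpha<1$. Choose $\varepsilon>0$ with $(2s+2)(1+\varepsilon)(2+\varepsilon)<\alpha d$. Partition $\T^d$ into cubic cells of side $\ell\asymp N^{-(2+\varepsilon)/d}$, and put $\omega_0=\ell^{-1-\varepsilon}$. Then
\begin{equation}\label{eq:scales}
N^2\ell^d\to0,\qquad\ell^{d/2}\ll N^{-\alpha}\ll\omega_0^{-2s-2}.
\end{equation}
The function $e^{t\Delta/2}A$ is analytic and nonconstant. Hence there is an interval of values of $x_2$ on which $A=0$ and $|\partial_2e^{t\Delta/2}A|$ is bounded below. We place drift only in the cells contained in the corresponding slab. Their number is of order $\ell^{-d}$.

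\emph{Step 1: Two priors.} In each such cell, let $\chi_1,\chi_2\ge0$ be rescaled copies of two fixed smooth functions, compactly supported in the open unit cube, such that
\begin{equation}\label{eq:cross}
\chi_2\,\partial_2\chi_1=\chi_1\,\partial_1\chi_2=0,\qquad\int\chi_1\chi_2\asymp\ell^d .
\end{equation}
For example, take $\chi_i=\varphi(x_i)\prod_{l\ne i}\tilde\varphi(x_l)$ before rescaling, where $\tilde\varphi=1$ near the support of $\varphi$.

Let $m$ be a large integer. Choose a polynomial $P$ with $\frac12\int_{-1}^1P(\xi)\xi^n\,d\xi=\one\{n=1\}$ for $0\le n\le m$. Since Vandermonde matrices are invertible, there are $\lambda_1,\dots,\lambda_m$ with $|\lambda_l|\sup_{[-1,1]}P^2\le1$ and
\begin{equation}\label{eq:vandermonde}
\sum_l\lambda_l\,l^{-2}\ne0,\qquad\sum_l\lambda_l\,l^{-n}=0\quad\text{for }n\in\{1,\dots,m\}\setminus\{2\}.
\end{equation}
Under the prior $\pi_\pm$, the drifts in the cells of the slab are independent and equal to
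\[
a\cos(l\omega_0x_1+\vartheta)\,(\xi_1\chi_1e_1+\xi_2\chi_2e_2),\qquad a=c_*\omega_0^{-s}.
\]
Here $l$ is uniform on $\{1,\dots,m\}$, the phase $\vartheta$ is uniform and independent of the rest, and, given $l$, the pair $(\xi_1,\xi_2)$ has density $\frac14[1\pm\lambda_lP(\xi_1)P(\xi_2)]$ on $[-1,1]^2$. For a small constant $c_*$, every realization satisfies $\|b\|_{C^s}\le R$.

We pass from $\pi_+$ to $\pi_-$ one cell at a time. Fix a cell $Q$ of the slab. Let $b_0$ be any realization of the drift in the other cells, extended by zero on $Q$. Suppose that $F$ is a real functional of the drift, and that $F(b_0+h)$ extends holomorphically to complex $h$ supported in $Q$ with $\|h\|_\infty$ below a fixed constant. Let $\|F\|$ be its supremum there. Put
\[
h_+=e^{i\omega x_1}\chi_1e_1,\qquad h_-=e^{-i\omega x_1}\chi_2e_2 .
\]
Let $F_\pm$ be the derivatives of $F$ at $b_0$ in the directions $h_\pm$, and let $F_{+-}=F_{+-}(\omega)$ be the mixed second derivative. In the Taylor expansion of $F$ to order $m$, only the monomial $\xi_1\xi_2$ distinguishes the two laws of the drift in $Q$. Averaging over $\vartheta$, we obtain
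\begin{equation}\label{eq:swap}
\E_{\pi_+}F-\E_{\pi_-}F=\frac{a^2}m\sum_{l=1}^m\lambda_l\operatorname{Re}F_{+-}(l\omega_0)+O(a^m\|F\|),
\end{equation}
where the expectations are over the drift in $Q$ only.

\emph{Step 2: High-frequency expansions.} Call a quantity \emph{negligible} if it is $O(\ell^{\varepsilon m-C})$. Here and below, the exponent $C$ does not depend on $m$, although the implied constant may. We say that a quantity \emph{has an expansion} if, for $\omega\in\{\omega_0,\dots,m\omega_0\}$, it equals $\sum_{n=1}^ma_n\omega^{-n}$ up to a negligible error, with $a_n=O(\ell^{-n-C})$ independent of $\omega$. By \eqref{eq:vandermonde}, only $a_2$ and the error contribute to the sum in \eqref{eq:swap}.

Let $u(r,x)$ be either $p_b(r,x,y)$ with $y\notin Q$, or $e^{rL_b}A(x)$. Let $\rho(r,x)$ be either $p_b(r,y,x)$ with $y\notin Q$, or $p_b(x)$. At $b=b_0$, these functions solve $\mathcal Pu=\mathcal P\rho=0$ inside $Q$, where $\mathcal P=\partial_r-\frac12\Delta$. The time-dependent ones remain solutions there when extended by zero to $r\le0$. By \eqref{eq:gauss} and interior estimates, their derivatives $\partial_r^j\nabla^k$ are $O(\ell^{-d-2j-k})$ on the supports of $\chi_1$ and $\chi_2$.

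The derivatives $u_\pm$ and $\rho_\pm$ solve the backward and forward equations for $b_0$, with sources $h_\pm\cdot\nabla u$ and $-\dv(h_\pm\rho)$. We have
\[
\mathcal P(e^{\pm i\omega x_1}U)=e^{\pm i\omega x_1}\big(\tfrac12\omega^2\mp i\omega\partial_1+\mathcal P\big)U .
\]
Thus a source $e^{\pm i\omega x_1}S$ has the approximate solution
\[
e^{\pm i\omega x_1}\,\frac2{\omega^2}\sum_{j=0}^m\Big(\pm\frac{2i}\omega\partial_1-\frac2{\omega^2}\mathcal P\Big)^jS .
\]
It is supported in $Q$, where $b_0=0$, and its residual is negligible. It vanishes at $r=0$ in the time-dependent cases, and it has a negligible mean in the stationary case. By \eqref{eq:gauss} and \eqref{eq:green}, it differs from the exact solution by a negligible amount, in $C^1$ for $u_\pm$ and in $C^0$ for $\rho_\pm$. In particular, $u_\pm$ and $\rho_\pm$ are negligible outside $Q$, and
\begin{align*}
u_+&=e^{i\omega x_1}\big[2\omega^{-2}\chi_1\partial_1u+\cdots\big],&
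u_-&=e^{-i\omega x_1}\big[2\omega^{-2}\chi_2\partial_2u-4i\omega^{-3}\partial_1(\chi_2\partial_2u)+\cdots\big],\\
\rho_-&=e^{-i\omega x_1}\big[-2\omega^{-2}\partial_2(\chi_2\rho)+\cdots\big],&
\rho_+&=e^{i\omega x_1}\big[-2i\omega^{-1}\chi_1\rho+2\omega^{-2}\partial_1(\chi_1\rho)+\cdots\big],
\end{align*}
where the brackets have expansions and the dots stand for higher powers of $\omega^{-1}$.

The mixed derivatives $u_{+-}$ and $\rho_{+-}$ solve the same equations, with sources $h_+\cdot\nabla u_-+h_-\cdot\nabla u_+$ and $-\dv(h_+\rho_-+h_-\rho_+)$. The oscillating factors cancel in these sources. Their coefficients of $\omega^{-2}$ are
\[
2\chi_2\partial_2(\chi_1\partial_1u)-2\chi_1\partial_1(\chi_2\partial_2u)
\qquad\text{and}\qquad
2\partial_1\big(\chi_1\partial_2(\chi_2\rho)\big)-2\partial_2\big(\chi_2\partial_1(\chi_1\rho)\big),
\]
and both vanish by \eqref{eq:cross}. The solution operators do not depend on $\omega$, and they propagate negligible errors by \eqref{eq:gauss} and \eqref{eq:green}, after an integration by parts in the forward case. Hence $u_{+-}$, $\nabla u_{+-}$ and $\rho_{+-}$ have expansions with $a_2=0$.

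\emph{Step 3: The time series cannot be distinguished.} Let $E$ be the event that the samples $y_0,\dots,y_N$ lie in distinct cells. By \eqref{eq:gauss} and \eqref{eq:scales}, $\PP_b(E^c)\lesssim N^2\ell^d\to0$. Fix a sample in $E$, and let
\[
F(b)=p_b(y_0)\prod_{j=1}^Np_b(\tau,y_{j-1},y_j)
\]
be its likelihood. All factors are bounded below at $b_0$. For small complex $h$ supported in $Q$, the Duhamel series for $p_{b_0+h}(r,x,y)$ converges and obeys a Gaussian upper bound. Splitting the Duhamel formula at time $\tau/2$ gives
\[
|p_{b_0+h}(\tau,x,y)-p_{b_0}(\tau,x,y)|\lesssim\int_Q\big[\gamma_1(x,z)+\gamma_1(z,y)\big]dz .
\]
The samples lie in distinct cells, so $\sum_j\int_Q\gamma_1(y_j,z)\,dz\lesssim\int_{\T^d}|z|^{1-d}\,dz\le C$. The factor $p_{b_0+h}(y_0)$ is holomorphic and bounded by \eqref{eq:neumann}. It follows that $\|F\|\lesssim F(b_0)$.

At most one sample lies in $Q$, so every factor of $F$ is of a type treated in Step~2. We compute $F_{+-}/F(b_0)$ by the product rule, which produces at most $(N+1)^2\le\ell^{-d}$ terms. A term in which both derivatives fall on one factor has an expansion with $a_2=0$. A product of two first derivatives is negligible, unless the two factors meet at a sample in $Q$. In that case it is a multiple of $\rho_+u_-$ or $\rho_-u_+$ at that sample, and its expansion starts at $\omega^{-3}$ or later. By \eqref{eq:swap},
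\[
|\E_{\pi_+}F-\E_{\pi_-}F|\lesssim(\ell^{\varepsilon m-C}+\ell^{sm})\,F(b_0).
\]
We integrate over $E$, average over $b_0$, and sum over the cells. If $m$ is large enough, the total variation distance between the laws of the time series under the two priors tends to zero.

\emph{Step 4: The responses differ.} Now let $F(b)=k_A(t)=\int\rho\,\partial_1u$, with $\rho=p_b$ and $u=e^{tL_b}A$. The same series show that $\|F\|\le C$, and
\[
F_{+-}=\int\big[\rho_{+-}\,\partial_1u+\rho\,\partial_1u_{+-}+\rho_+\,\partial_1u_-+\rho_-\,\partial_1u_+\big].
\]
By Step~2, this has an expansion, and only the third term contributes to $a_2$:
\[
a_2=-4\int\chi_1\chi_2\,p_{b_0}\,\partial_2e^{tL_{b_0}}A .
\]
Since $\|b_0\|_\infty\to0$, the product $p_{b_0}\partial_2e^{tL_{b_0}}A$ converges uniformly to $\partial_2e^{t\Delta/2}A$. Thus $|a_2|\asymp\ell^d$, with the same sign for all $Q$ and $b_0$. Summing \eqref{eq:swap} over the cells, with $m$ large, shows that the two prior means of $k_A(t)$ differ by an amount of order $a^2\omega_0^{-2}\asymp\omega_0^{-2s-2}$.

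By \eqref{eq:gradient} and the boundedness of $g_b$, a change of the drift in one cell changes $k_A(t)$ by $O(\ell^d)$. By the Efron-Stein inequality, the variance of $k_A(t)$ is $O(\ell^d)$ under either prior. Given an estimator $\tilde k$, decide in favor of the prior whose mean is closer to $\tilde k$. By \eqref{eq:scales}, this test is correct whenever $|\tilde k-k_A(t)|<N^{-\alpha}$, outside an event of probability $o(1)$. By Step~3, its two error probabilities sum to at least $1-o(1)$. Hence, under one of the priors, $|\tilde k-k_A(t)|\ge N^{-\alpha}$ with probability at least $\frac12-o(1)$. \qed

\begin{thebibliography}{99}
\small
\bibitem{AE} O.~Adelman and N.~Enriquez. Random walks in random environment: what a single trajectory tells. \emph{Israel J. Math.} 142, 2004.
\bibitem{BLP} A.~Bensoussan, J.-L.~Lions and G.~Papanicolaou. \emph{Asymptotic Analysis for Periodic Structures}. North-Holland, 1978.
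\bibitem{BR} P.~J.~Bickel and Y.~Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 1988.
\bibitem{BM} L.~Birg\'e and P.~Massart. Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 1995.
\bibitem{CGT} J.~Cheeger, M.~Gromov and M.~Taylor. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. \emph{J. Differential Geom.} 17, 1982.
\bibitem{CH} F.~C.~Cooper and P.~H.~Haynes. Climate sensitivity via a nonparametric fluctuation-dissipation theorem. \emph{J. Atmos. Sci.} 68, 2011.
\bibitem{CFZ} M.~Cranston, E.~Fabes and Z.~Zhao. Conditional gauge and potential theory for the Schr\"odinger operator. \emph{Trans. Amer. Math. Soc.} 307, 1988.
\bibitem{DR} A.~Dalalyan and M.~Rei\ss. Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. \emph{Probab. Theory Related Fields} 137, 2007.
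\bibitem{Friedman} A.~Friedman. \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.
\bibitem{FGP} G.~Froyland, D.~Giannakis and N.~Peters. Data-driven methods for computation of optimal linear response in high-dimensional dynamical systems. arXiv:2606.06728, 2026.
\bibitem{GR} M.~Giordano and K.~Ray. Semiparametric Bernstein-von Mises theorems for reversible diffusions. arXiv:2505.16275, 2025.
\bibitem{GDBS} L.~T.~Giorgini, K.~Deck, T.~Bischoff and A.~Souza. Response theory via generative score modeling. arXiv:2402.01029, 2024.
\bibitem{HM} M.~Hairer and A.~J.~Majda. A simple framework to justify linear response theory. \emph{Nonlinearity} 23, 2010.
\bibitem{Leith} C.~E.~Leith. Climate response and fluctuation dissipation. \emph{J. Atmos. Sci.} 32, 1975.
\bibitem{LNS} O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.
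\bibitem{Lunardi} A.~Lunardi. \emph{Analytic Semigroups and Optimal Regularity in Parabolic Problems}. Birkh\"auser, 1995.
\bibitem{MPZ} S.~Menozzi, A.~Pesce and X.~Zhang. Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. \emph{J. Differential Equations} 272, 2021.
\bibitem{Mou} W.~Mou. Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297, 2025.
\bibitem{NS} W.~K.~Newey and T.~M.~Stoker. Efficiency of weighted average derivative estimators and index models. \emph{Econometrica} 61, 1993.
\bibitem{NR} R.~Nickl and K.~Ray. Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions. \emph{Ann. Statist.} 48, 2020.
\bibitem{PSW} P.~Plech\'a\v{c}, G.~Stoltz and T.~Wang. Convergence of the likelihood ratio method for linear response of non-equilibrium stationary states. arXiv:1910.02479, 2019.
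\bibitem{RLTV} J.~Robins, L.~Li, E.~Tchetgen and A.~van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.
\bibitem{VW} A.~W.~van der Vaart and J.~A.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{ZHL} H.~Zhang, J.~Harlim and X.~Li. Estimating linear response statistics using orthogonal polynomials: An RKHS formulation. arXiv:1912.11110, 2019.
\end{thebibliography}

\end{document}
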